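# Occam's Razor for Misspecified Quantum Models: A Single-Copy Formula for Compact Families of Full-Rank Density Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading term of Balasubramanian's razor is the relative entropy from the truth to the nearest member of a model. For quantum models this term is known to be wrong, and its correct replacement is defined by a limit over growing numbers of copies. I evaluate that limit for every compact family of full-rank density matrices in finite dimension, every prior supported on the whole family, and every true state. It equals the relative entropy to the nearest point of a *hull* of the family. The hull depends on neither the truth nor the prior. It is built from single-copy matrices by the spectral factorization used in linear prediction. Under the same assumptions, this gives a single-copy variational formula for the Stein exponent against a composite i.i.d. alternative, together with the exact strong converse exponent. For families of small diameter I compute the answer explicitly to first order. This shows that the known bound by matrix geometric means is not tight, even for two qubit states.

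## 1 Introduction

Ockham's principle chooses among explanations that fit the facts equally well, so it presupposes a measure of fit. For families of probability distributions, Balasubramanian [1] combined fit and economy in one index, the *razor*. For $N$ samples from a true distribution $t$ and a regular family with $d$ parameters, its negative logarithm is

$$N\min_\theta D(t\|\theta)+\frac d2\ln N+O(1).$$

It tracks the Bayesian evidence even when $t$ lies outside the family. Whenever two families differ in the first term, that term decides between them. The purpose of this paper is to find the first term for families of quantum states.

Let $M$ be a compact set of full-rank $k\times k$ density matrices, and let $w$ be a prior whose support is $M$. I will prove that for every density matrix $\tau$,

$$\lim_{N\to\infty}\frac1N D\Big(\tau^{\otimes N}\,\Big\|\int\rho^{\otimes N}dw(\rho)\Big)=\inf_W D\big(\tau\,\big\|\,\Gamma(W)^{1/s}\big).\tag{1}$$

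Here $W$ runs over step functions on the unit circle that take values in $M$ on a fraction $s>0$ of the circle and equal the identity matrix elsewhere. The $k\times k$ matrix $\Gamma(W)$ is the prediction error covariance of a stationary process with spectral density $W$. The right side contains no tensor powers.

The left side is also the error exponent for testing $\tau$ against the composite alternative $M$, as shown by Berta, Brandão and Hirche [2]. It can be smaller than $\min_{\rho\in M}D(\tau\|\rho)$ even when $M$ has two elements [3]. To my knowledge, no exact single-copy expression has been given even for a general pair of alternatives.

In Section 2 I describe two operational meanings of accuracy. Section 3 constructs the hull of a model and proves one inequality in (1). The opposite inequality requires measurements on many copies, and Section 4 builds them from the complex geometry of a single copy. Section 5 contains the main theorems and a perturbative evaluation of the formula. In Section 6 I draw consequences for hypothesis testing and model selection and discuss earlier work.

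## 2 What is Accuracy?

Fix $k\ge2$ and a nonempty compact set $M$ of density matrices on $\mathbb C^k$, with $\rho\ge a\mathbb 1$ for all $\rho\in M$ and some $a>0$. The set need not be smooth or convex. The true state $\tau$ may have any rank, and we put $\psi=\tau^{1/2}$. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. For positive definite $\sigma$ of any trace, let $D(\tau\|\sigma)=\operatorname{Tr}\tau(\ln\tau-\ln\sigma)$.

In one sense, a model is accurate if it describes the data briefly. A prior $w$ with support $M$ gives the Bayes mixture

$$\sigma_N=\int\rho^{\otimes N}dw(\rho).$$

The observable $-\ln\sigma_N$ plays the role of the negative log evidence. Up to rounding, $D(\tau^{\otimes N}\|\sigma_N)$ is the redundancy of the associated quantum prefix code [4].

In another sense, a model is accurate if it is hard to refute. A *test* is an operator $0\le T\le\mathbb 1$ on $N$ copies. Define

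$$\beta(T)=\max_{\rho\in M}\operatorname{Tr}T\rho^{\otimes N},\qquad P_N(r)=\max\{\operatorname{Tr}T\tau^{\otimes N}:\ \beta(T)\le e^{-Nr}\}.$$

Thus $P_N(r)$ is the best chance of rejecting $M$ at significance level $e^{-Nr}$ when the truth is $\tau$. We will see that the two senses lead to the same number.

We need three standard facts. For $0<s\le1$ and $\alpha=1/(1-s)\in(1,\infty]$, the sandwiched Rényi divergence is

$$D_\alpha(\tau\|\sigma)=\frac1s\ln\|\psi\,\sigma^{-s}\psi\|_\alpha .$$

Its monotonicity in $\alpha$ and under measurements [5, 6] gives, for every test $T$,

$$D_\alpha(\tau\|\sigma)\ge D(\tau\|\sigma),\qquad \operatorname{Tr}T\tau\le(\operatorname{Tr}T\sigma)^s\,\|\psi\,\sigma^{-s}\psi\|_\alpha.\tag{2}$$

The theorem of Fuchs and Caves [7] says that for any square matrix $F$ and any $\sigma\ge0$,

$$\|\sigma^{1/2}F\|_1=\min\sum_j\sqrt{\operatorname{Tr}(\Lambda_jFF^*)\operatorname{Tr}(\Lambda_j\sigma)},\tag{3}$$

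where the minimum is over finite measurements $\{\Lambda_j\}$.

Throughout, $N\ge2$ and $r\ge0$. The letter $C$ denotes constants that depend only on $k$, on $a$, and on an upper bound for $r$ when a rate $r$ is present.

## 3 Construction of The Hull of A Model

### 3.1 A Difficulty With The Nearest Point

If $\rho,\rho'\in M$ and $\|\rho-\rho'\|\le a\epsilon$, then $\rho\le(1+\epsilon)\rho'$. Put

$$v(\delta)=\inf_{\rho\in M}w\{\rho':\|\rho'-\rho\|\le\delta\}.$$

This is positive for $\delta>0$, because $M$ is compact and is the support of $w$. It follows that

$$\rho^{\otimes N}\le\frac{e^{N\epsilon}}{v(a\epsilon)}\,\sigma_N\qquad(\rho\in M).\tag{4}$$

Similarly, choose an $a/N$-net $\rho_1,\dots,\rho_n$ in $M$ with $n\le N^C$, and set $\omega_N=e\sum_i\rho_i^{\otimes N}$. Then

$$\rho^{\otimes N}\le\omega_N\quad(\rho\in M),\qquad \beta(T)\le\operatorname{Tr}T\omega_N\le N^C\beta(T).\tag{5}$$

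Classically, a mixture is also bounded above at each data point by its largest component. This is why the nearest member of the family governs the evidence. Noncommuting operators have no pointwise maximum, and an operator that dominates all the $\rho^{\otimes N}$ must dominate other tensor powers as well. Some of these can describe $\tau$ better than any member of $M$. Our first task is to produce enough of them.

### 3.2 Means Along Loops

Let $m$ be normalized arc length on the unit circle. Call a measurable matrix function $W$ on the circle a *weight* if $c\mathbb 1\le W\le c'\mathbb 1$ for some positive constants $c,c'$. By the factorization theorem of Wiener and Masani [8], every weight can be written as

$$W=GG^*\quad\text{almost everywhere},$$

where $G$ and $G^{-1}$ are bounded and holomorphic in the unit disc. Define

$$\Gamma(W)=G(0)G(0)^*.$$

For scalars this is the geometric mean $\exp\int\ln W\,dm$.

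For a measurable subset $E$ of the circle, put $h_E(\zeta)=\int_E\frac{\xi+\zeta}{\xi-\zeta}\,dm(\xi)$. This function is holomorphic in the disc and $h_E(0)=m(E)$. Its real part lies in $[0,1]$ and has boundary values $1_E$. The following properties of $\Gamma$ are classical.

**Lemma 3.1.** *The matrix $\Gamma(W)$ does not depend on the choice of $G$. Moreover:*

1. *If $W\le W'$, then $\Gamma(W)\le\Gamma(W')$.*
2. *$\Gamma(W^{\otimes N})=\Gamma(W)^{\otimes N}$.*
3. *If $W$ equals a constant $X$ on $E$ and $\mathbb 1$ off $E$, then $\Gamma(W)=X^{m(E)}$.*
4. *$\big(\int W^{-1}dm\big)^{-1}\le\Gamma(W)\le\int W\,dm$.*

**Proof:** Let $W\le W'$ have factors $G$ and $G'$. Then $G'^{-1}G$ is a contraction on the circle, and hence at the origin. This proves the first property, and taking $W'=W$ shows that $\Gamma$ is well defined. For the second and third, use the factors $G^{\otimes N}$ and $X^{h_E/2}$. For the fourth, apply the matrix Cauchy–Schwarz inequality to $G(0)=\int G\,dm$ and to $G(0)^{-1}=\int G^{-1}dm$. $\Box$

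**Definition 1.** A *loop* in $M$ is a weight $W$ that is constant on each of finitely many arcs, takes values in $M\cup\{\mathbb 1\}$, and takes values in $M$ on a set $E$ of measure $s=s(W)>0$. Its *mean* is

$$\sigma_W=\Gamma(W)^{1/s}.$$

The *hull* $M^\sharp$ is the closure of the set of all means of loops.

Constant loops show that $M\subseteq M^\sharp$. Lemma 3.1 gives $a^s\mathbb 1\le\Gamma(W)\le\mathbb 1$, so $M^\sharp$ is a compact set of matrices with spectra in $[a,1]$. Its elements need not have trace one.

**Definition 2.** The *razor rate* of $M$ at $\tau$ is

$$R(\tau\|M)=\min_{\sigma\in M^\sharp}D(\tau\|\sigma)=\inf_W D(\tau\|\sigma_W).$$

We also define

$$B(r)=\sup_W\ s\,\big[\,r-D_\alpha(\tau\|\sigma_W)\,\big],\qquad s=s(W),\quad\alpha=\frac1{1-s}.$$

Since $D_\alpha(\tau\|\sigma_W)\le\ln(1/a)$, loops with $s\to0$ show that $B(r)\ge0$.

If the members of $M$ commute with one another, then $\ln\sigma_W$ is an average of their logarithms. In that case $R(\tau\|M)=\min_{\rho\in M}D(\tau\|\rho)$, in agreement with [1].

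### 3.3 Bounds Supplied by The Hull

**Lemma 3.2.** *For every $\epsilon>0$ and $r\ge0$,*

$$D(\tau^{\otimes N}\|\sigma_N)\le NR(\tau\|M)+N\epsilon+\ln\frac1{v(a\epsilon)},\qquad P_N(r)\le N^Ce^{-NB(r)}.$$

**Proof:** Suppose that $\rho^{\otimes N}\le X$ for all $\rho\in M$, and let $W$ be a loop. Then $W^{\otimes N}$ is at most $X$ on $E$ and equals $\mathbb 1$ off $E$. Lemma 3.1 gives

$$\Gamma(W)^{\otimes N}\le X^s.\tag{6}$$

First let $X$ be the right side of (4). The logarithm is operator monotone, so we may take logarithms in (6), divide by $s$, and take the expectation in $\tau^{\otimes N}$. This gives

$$N\operatorname{Tr}\tau\ln\sigma_W\le\operatorname{Tr}\tau^{\otimes N}\ln\sigma_N+N\epsilon-\ln v(a\epsilon).$$

Optimizing over $W$ proves the first bound.

Next let $X=\omega_N$. Inverting (6) gives $\omega_N^{-s}\le(\Gamma(W)^{-1})^{\otimes N}$. If $\beta(T)\le e^{-Nr}$, then (2) and (5) yield

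$$\operatorname{Tr}T\tau^{\otimes N}\le(N^Ce^{-Nr})^s\,\|\psi\,\Gamma(W)^{-1}\psi\|_\alpha^N\le N^Ce^{-Ns[r-D_\alpha(\tau\|\sigma_W)]}.$$

Optimizing over $W$ proves the second bound. $\Box$

Dividing the first bound by $N$, and letting $N\to\infty$ and then $\epsilon\to0$, shows in particular that $R(\tau\|M)\ge0$.

## 4 Geometry of The Space of Purifications

We now show that loops account for every obstruction to testing. A $k\times k$ matrix $A$ is a purification of the positive matrix $AA^*$. For any test $T$, the quantity $\operatorname{Tr}T(AA^*)^{\otimes N}$ is a sum of squared moduli of holomorphic polynomials in $A$. This suggests looking for a polynomial that is bounded on all normalized purifications, small on the purifications of $M$, and as large as possible at $\psi$.

The first two requirements are recorded by the function

$$\gamma_r(A)=\min\Big\{\|A\|_2,\ e^{-r/2}\min_{\rho\in M}\|\rho^{-1/2}A\|\Big\}.$$

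It satisfies $\gamma_r(\lambda A)=|\lambda|\gamma_r(A)$. It is $a^{-1/2}$-Lipschitz for the norm $\|\cdot\|_2$, and

$$e^{-r/2}k^{-1/2}\|A\|_2\le\gamma_r(A)\le\|A\|_2.\tag{7}$$

### 4.1 From Analytic Discs to Loops

An *analytic disc* is a map that is holomorphic in a neighbourhood of the closed unit disc. Poletsky's theorem [9] states that if $\varphi:\mathbb C^n\to[-\infty,\infty)$ is upper semicontinuous, then

$$u(z)=\inf\Big\{\int\varphi(A(\zeta))\,dm(\zeta):\ A\text{ an analytic disc},\ A(0)=z\Big\}$$

is either identically $-\infty$ or the largest plurisubharmonic function below $\varphi$.

Apply this on $\mathbb C^{k\times k}$ with $\varphi=2\ln\gamma_r$, and call the result $u_r$. Since $\ln\|A\|_2$ is plurisubharmonic, (7) gives

$$2\ln\|A\|_2-r-\ln k\le u_r(A)\le2\ln\gamma_r(A).\tag{8}$$

Rescaling discs shows that $u_r(\lambda A)=u_r(A)+2\ln|\lambda|$. Put

$$b(r)=-u_r(\psi),$$

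so that $0\le b(r)\le r+\ln k$.

**Lemma 4.1.** *$b(r)\le B(r)$.*

**Proof:** Let $A$ be an analytic disc with $A(0)=\psi$. We must show that $I=\int2\ln\gamma_r(A)\,dm$ is at least $-B(r)$.

If the matrix $A(\zeta_0)$ vanishes at a point $\zeta_0$ of the circle, divide $A$ by $1-\zeta/\zeta_0$. This changes neither $A(0)$ nor $I$. After finitely many such divisions, $A$ has no zeros on the circle. The functions

$$2\ln\|A(\zeta)\|_2\qquad\text{and}\qquad2\ln\|\rho^{-1/2}A(\zeta)\|-r\quad(\rho\in M)$$

are then equicontinuous there.

Fix $\epsilon>0$ and cut the circle into short arcs. Label each arc by $\mathbb 1$ or by some $\rho\in M$, according to which of these functions is least at its midpoint. If the arcs are short enough, the resulting step function $W$ satisfies

$$I+\epsilon\ge\int_{E^c}2\ln\|A\|_2\,dm+\int_E2\ln\|W^{-1/2}A\|\,dm-sr,\tag{9}$$

where $E$ is the set labelled by $M$ and $s=m(E)$. If $s=0$, subharmonicity makes the right side at least $2\ln\|\psi\|_2=0$, which suffices.

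Otherwise $W$ is a loop. Write $W=GG^*$ and put $Z=G^{-1}A$. Almost everywhere on the circle $W^{-1/2}G$ is unitary, so $Z$ has the same singular values as $W^{-1/2}A$.

Take a singular value decomposition $Z(0)=U\operatorname{diag}(z_i)V$. For a probability vector $p$ with positive entries, define the bounded holomorphic function

$$g(\zeta)=\operatorname{Tr}\Big[\operatorname{diag}\big(p_i^{(1+h_E(\zeta))/2}\big)\,U^*Z(\zeta)V^*\Big].$$

The diagonal factor has Hilbert–Schmidt norm one off $E$ and trace norm one on $E$. Hence $|g|\le\|Z\|_2$ off $E$, and $|g|\le\|Z\|$ on $E$. Jensen's inequality for $g$ and (9) give

$$I+\epsilon+sr\ge2\ln|g(0)|=2\ln\sum_ip_i^{(1+s)/2}z_i.$$

The exponent conjugate to $2/(1+s)$ is $2\alpha$, where $\alpha=1/(1-s)$. The supremum of the right side over $p$ is therefore

$$2\ln\|Z(0)\|_{2\alpha}=\ln\|\psi\,\Gamma(W)^{-1}\psi\|_\alpha=sD_\alpha(\tau\|\sigma_W).$$

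Thus $I+\epsilon\ge-B(r)$, and $\epsilon$ was arbitrary. $\Box$

### 4.2 From One Copy to Many

We use the extension theorem of Ohsawa and Takegoshi [10]. Let $\Omega\subset\mathbb C^n$ be a bounded pseudoconvex domain and $L$ a complex hyperplane. Then every square-integrable holomorphic function on $\Omega\cap L$ extends holomorphically to $\Omega$, with its $L^2$ norm multiplied by at most a constant depending on $n$ and on a bound for the diameter of $\Omega$.

**Lemma 4.2.** *Write $b=b(r)$. There is a matrix $F$ on $(\mathbb C^k)^{\otimes N}$ such that*

$$\operatorname{Tr}F^*\psi^{\otimes N}=1,\qquad\|F\|_2^2\le N^Ce^{Nb},\qquad\max_{\rho\in M}\big\|(\rho^{1/2})^{\otimes N}F\big\|_1^2\le N^Ce^{N(b-r)}.$$

**Proof:** The set $\Omega=\{u_r<0\}$ is open, and it is pseudoconvex because $u_r$ is plurisubharmonic. It is invariant under multiplication by scalars of modulus at most one, and its diameter is at most $C$ by (8). Its sections by linear subspaces have the same properties. It meets the line $\mathbb C\psi$ in the disc $\{\lambda\psi:|\lambda|<e^{b/2}\}$.

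Extend the function $\lambda\psi\mapsto\lambda^N$ from this disc to $\Omega$, one dimension at a time. Let $f$ be the homogeneous part of degree $N$ of the extension. Taking this part is an orthogonal projection in $L^2(\Omega)$, by circular symmetry. Hence

$$f(\psi)=1,\qquad\int_\Omega|f|^2\le Ce^{Nb}.$$

If $\gamma_r(A)=1-1/N$, the open ball of radius $\sqrt a/N$ about $A$ lies in $\{\gamma_r<1\}\subseteq\Omega$. The mean value inequality on that ball gives $|f(A)|^2\le N^Ce^{Nb}$. Since $f$ is homogeneous and $(1-1/N)^{-2N}\le16$,

$$|f(A)|^2\le N^Ce^{Nb}\gamma_r(A)^{2N}\qquad\text{for all }A.\tag{10}$$

Write $f(A)=\operatorname{Tr}F^*A^{\otimes N}$, where $F$ commutes with permutations of the copies. Such matrices form the symmetric subspace of $(\mathbb C^{k\times k})^{\otimes N}$, which has dimension $\nu=\binom{N+k^2-1}{N}\le N^C$. By Schur's lemma, $\|F\|_2^2$ equals $\nu$ times the average of $|f|^2$ over the sphere $\|A\|_2=1$. With (7) and (10), this proves the bound on $\|F\|_2$.

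Now let $Y=(\rho^{1/2})^{\otimes N}F$. Schur–Weyl duality gives decompositions

$$Y=\bigoplus_jY_j\otimes\mathbb 1_{m_j},\qquad U^{\otimes N}=\bigoplus_j\pi_j(U)\otimes\mathbb 1_{m_j}.$$

The $\pi_j$ are inequivalent irreducible representations of the unitary group, and their dimensions $d_j$ satisfy $\sum d_j^2=\nu$. By Cauchy–Schwarz and the orthogonality relations for Haar measure,

$$\|Y\|_1^2\le\Big(\sum_jm_j\sqrt{d_j}\,\|Y_j\|_2\Big)^2\le\nu\sum_j\frac{m_j^2}{d_j}\|Y_j\|_2^2=\nu\int\big|\operatorname{Tr}Y^*U^{\otimes N}\big|^2dU.$$

The last integrand is $|f(\rho^{1/2}U)|^2$. Since $\gamma_r(\rho^{1/2}U)\le e^{-r/2}$, (10) finishes the proof. $\Box$

### 4.3 How To Build A Test

The matrix $F$ purifies a positive operator that overlaps with the truth much more than with any member of the model. The next lemma turns this into a measurement.

**Lemma 4.3.** *Suppose that $\operatorname{Tr}F^*\psi^{\otimes N}=1$, and that $\|(\rho^{1/2})^{\otimes N}F\|_1\le y$ for all $\rho\in M$. For every $0<\delta<1$ there is a test $T$ with*

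$$\operatorname{Tr}T\tau^{\otimes N}\ge\frac{(1-\delta)^2}{\|F\|_2^2},\qquad\beta(T)\le N^C\,\frac{y^2}{\delta^2}\,\operatorname{Tr}T\tau^{\otimes N}.$$

**Proof:** The matrix $\omega_N^{1/2}F$ has the same singular values as the block column with entries $\sqrt e\,(\rho_i^{1/2})^{\otimes N}F$. Its trace norm is therefore at most $y'=\sqrt e\,ny$, where $n\le N^C$ is the size of the net.

Choose a measurement attaining (3) for $F$ and $\omega_N$. Let $p_j,q_j,t_j$ be the weights of its outcomes under $FF^*$, $\omega_N$ and $\tau^{\otimes N}$. Then

$$\sum_j\sqrt{p_jq_j}\le y',\qquad\sum_j\sqrt{p_jt_j}\ge\|\psi^{\otimes N}F\|_1\ge1.$$

Let $J=\{j:t_j\ge(\delta/y')^2q_j\}$ and $T=\sum_{j\in J}\Lambda_j$. Outcomes outside $J$ contribute at most $\delta$ to the second sum. Cauchy–Schwarz then gives

$$(1-\delta)^2\le\|F\|_2^2\sum_{j\in J}t_j.$$

Finally, (5) gives $\beta(T)\le\sum_Jq_j\le(y'/\delta)^2\sum_Jt_j$. $\Box$

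When $b(r)=0$, these two lemmas give a test that accepts the truth with probability at least $N^{-C}$. We can raise this probability nearly to one at a subexponential cost.

**Lemma 4.4.** *If $b(r)=0$, there is a test with*

$$\operatorname{Tr}T\tau^{\otimes N}\ge1-\frac3N,\qquad\beta(T)\le\exp\big(-Nr+C\sqrt N\ln^2N\big).$$

**Proof:** Take $F$ from Lemma 4.2 and regard it as a vector in the Hilbert space $(\mathbb C^{k\times k})^{\otimes N}$. Let $\Pi_i$ project the $i$th factor onto $\psi$, and put $H=\sum_i(1-\Pi_i)$. The spectrum of $H$ is $\{0,\dots,N\}$, and its kernel is spanned by $\psi^{\otimes N}$.

With $\mathrm{Ch}_\ell$ the Chebyshev polynomial of degree $\ell$, set

$$Q(x)=\mathrm{Ch}_\ell\Big(\frac{N+1-2x}{N-1}\Big)\Big/\mathrm{Ch}_\ell\Big(\frac{N+1}{N-1}\Big).$$

The denominator is at least $\frac12\big(\frac{\sqrt N+1}{\sqrt N-1}\big)^\ell$. Hence $Q(0)=1$, and $|Q|\le2e^{-2\ell/\sqrt N}$ on $[1,N]$. Since $\|F\|_2^2\le N^C$, we can choose $\ell\le C\sqrt N\ln N$ so that $|Q|\le1$ on $[1,N]$ and $F'=Q(H)F$ satisfies

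$$\operatorname{Tr}F'^*\psi^{\otimes N}=1,\qquad\|F'\|_2^2\le1+1/N.$$

It remains to control the overlap of $F'$ with the model. Fix $\rho\in M$ and write $|X|_\rho=\|(\rho^{1/2})^{\otimes N}X\|_1$. We have

$$(\rho^{1/2})^{\otimes N}\,\Pi_iX=(\rho^{1/2}\psi)_i\otimes\operatorname{Tr}_i\big[(\psi\rho^{-1/2})_i\,(\rho^{1/2})^{\otimes N}X\big].$$

Here $\|\rho^{1/2}\psi\|_1\le1$ and $\|\psi\rho^{-1/2}\|\le a^{-1/2}$, and the partial trace contracts the trace norm. Thus $|\Pi_iX|_\rho\le a^{-1/2}|X|_\rho$. Each of the commuting reflections $S_i=2\Pi_i-1$ therefore has norm at most $3a^{-1/2}$ for $|\cdot|_\rho$.

The function $Q(\sum_i(1-x_i)/2)$ on $\{-1,1\}^N$ has degree at most $\ell$ and is bounded by one. Its Fourier expansion and Parseval's identity give

$$Q(H)=\sum_{|J|\le\ell}c_J\prod_{i\in J}S_i,\qquad\sum_Jc_J^2\le1.$$

There are at most $(N+1)^\ell$ terms, so

$$|F'|_\rho\le(N+1)^{\ell/2}(3a^{-1/2})^\ell\,|F|_\rho\le\exp\big(-Nr/2+C\sqrt N\ln^2N\big).$$

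Apply Lemma 4.3 to $F'$ with $\delta=1/N$, and note that $(1-1/N)^2/(1+1/N)\ge1-3/N$. $\Box$

## 5 Exactness of The Quantum Razor

### 5.1 The Main Theorems

The bounds of Sections 3 and 4 now meet. In both theorems below, $M$ is a compact set of $k\times k$ density matrices bounded below by $a\mathbb 1$ with $a>0$, and $\tau$ is any density matrix.

**Theorem 5.1.** *For every $r\ge0$ we have $b(r)=B(r)$, and*

$$\big|\ln P_N(r)+NB(r)\big|\le C\ln N.$$

**Proof:** Lemmas 4.2 and 4.3, with $\delta=1/2$, give a test $T$ and a constant $C$ for which

$$\operatorname{Tr}T\tau^{\otimes N}\ge N^{-C}e^{-Nb(r)},\qquad\beta(T)\le N^Ce^{N(b(r)-r)}\operatorname{Tr}T\tau^{\otimes N}.$$

Scale $T$ down until the first inequality is an equality. The second then reads $\beta(T)\le e^{-Nr}$. Together with Lemma 3.2, this shows that

$$N^{-C}e^{-Nb(r)}\le P_N(r)\le N^Ce^{-NB(r)}.$$

Letting $N\to\infty$ gives $b(r)\ge B(r)$, and Lemma 4.1 gives the reverse inequality. $\Box$

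**Theorem 5.2.** *Write $R=R(\tau\|M)$.*

*(a) For every prior with support $M$,*

$$\lim_{N\to\infty}\frac1ND(\tau^{\otimes N}\|\sigma_N)=R.$$

*Moreover, for every $N\ge2$,*

$$-C\sqrt N\ln^2N\ \le\ D(\tau^{\otimes N}\|\sigma_N)-NR\ \le\ 1+\ln\frac1{v(a/N)}.\tag{11}$$

*(b) There are tests with $\operatorname{Tr}T\tau^{\otimes N}\ge1-3/N$ and $\beta(T)\le\exp(-NR+C\sqrt N\ln^2N)$. For every $r>R$, the probability $P_N(r)$ tends to zero exponentially.*

*(c) $R$ is the largest $r\ge0$ for which some plurisubharmonic function $u\le2\ln\gamma_r$ on $\mathbb C^{k\times k}$ has $u(\psi)=0$.*

*The constant $C$ depends only on $k$ and $a$.*

**Proof:** Let $r_*$ be the infimum of $D_{1/(1-s(W))}(\tau\|\sigma_W)$ over all loops. By (2) and the bounds in Section 3,

$$0\le R\le r_*\le\ln(1/a).$$

By its definition, $B(r)$ vanishes exactly when $r\le r_*$. Hence $b(r_*)=0$, and Lemma 4.4 supplies a test $T$ at rate $r_*$.

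Relative entropy decreases under the measurement $\{T,\mathbb 1-T\}$, and $\operatorname{Tr}T\sigma_N\le\beta(T)$. Therefore

$$D(\tau^{\otimes N}\|\sigma_N)\ge\big(\operatorname{Tr}T\tau^{\otimes N}\big)\ln\frac1{\beta(T)}-\ln2\ge Nr_*-C\sqrt N\ln^2N.$$

On the other hand, Lemma 3.2 gives $\limsup\frac1ND(\tau^{\otimes N}\|\sigma_N)\le R$. It follows that $r_*=R$. This proves the limit in (a) and the lower bound in (11). The upper bound is Lemma 3.2 with $\epsilon=1/N$.

The test just used proves the first assertion of (b). The second follows from Theorem 5.1, since $B(r)>0$ for $r>r_*$.

Finally, $u_r$ is the largest plurisubharmonic function below $2\ln\gamma_r$, and $u_r(\psi)=-B(r)$. This proves (c). $\Box$

Thus $R$ has single-copy certificates on both sides. Every loop bounds it from above, and every function as in (c) bounds it from below.

Consider a family with a Lipschitz parametrization by a convex body in $\mathbb R^d$, and a prior whose density is bounded away from zero. Then $v(\delta)$ is at least a constant times $\delta^d$ for small $\delta$, so the right side of (11) is at most $d\ln N+O(1)$.

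The power $\sqrt N$ on the left of (11) cannot be lowered in general. Take a fair coin as the truth, and two coins of equal and opposite bias as the model. The mixture then gains an amount of order $\sqrt N$ by following whichever coin the sample happens to favour.

### 5.2 The Razor of A Small Family

The infimum over loops can be computed to first order in the diameter of the family. Fix a full-rank state $\rho$ and define

$$L_t(Y)=\operatorname{Tr}\big[\tau\,\rho^{-(1+it)/2}\,Y\rho^{-(1-it)/2}\big],\qquad\mu(t)=\frac{\pi}{2(\cosh\pi t+1)}.$$

The function $\mu$ is a probability density on $\mathbb R$.

**Theorem 5.3.** *Let $\mathcal Y$ be a nonempty compact set of traceless Hermitian matrices. As $\delta\downarrow0$,*

$$R(\tau\|\rho+\delta\mathcal Y)=D(\tau\|\rho)-\delta\int\mu(t)\max_{Y\in\mathcal Y}L_t(Y)\,dt+o(\delta).$$

**Proof:** For the upper bound, let $E$ be an arc of measure $s\in(0,1)$. Then $h_E$ maps the disc conformally onto the strip $0<\operatorname{Re}z<1$. In the interior of $E$ we have $h_E=1+it$, where $t$ runs monotonically through $\mathbb R$. By the Poisson kernel of the strip, the distribution of $t$ under the probability measure $m|_E/s$ has density

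$$\mu_s(t)=\frac{\sin\pi s}{2s(\cosh\pi t+\cos\pi s)}.$$

This converges to $\mu$ in $L^1$ as $s\to0$.

Choose a step function $Y(t)$ with values in $\mathcal Y$ and finitely many steps. Let $W$ equal $\rho+\delta Y(t)$ on $E$ and $\mathbb 1$ elsewhere. With $G_0=\rho^{h_E/2}$ we have

$$W=G_0(\mathbb 1+\delta K)G_0^*,\qquad K=1_E\,\rho^{-(1+it)/2}\,Y(t)\,\rho^{-(1-it)/2}.$$

Multiplying a factor of $\mathbb 1+\delta K$ on the left by $G_0$ gives a factor of $W$. The fourth property in Lemma 3.1 then yields

$$\Gamma(W)=\rho^{s/2}\,\Gamma(\mathbb 1+\delta K)\,\rho^{s/2}=\rho^s+\delta s\,\rho^{s/2}\bar K_s\,\rho^{s/2}+O(\delta^2),$$

where $\bar K_s=\frac1s\int K\,dm$. Let $\Phi_s$ be the derivative of the matrix logarithm at $\rho^s$. For fixed $s$,

$$D(\tau\|\sigma_W)=D(\tau\|\rho)-\delta\operatorname{Tr}\tau\,\Phi_s\big(\rho^{s/2}\bar K_s\rho^{s/2}\big)+O(\delta^2).$$

As $s\to0$, the map $\Phi_s$ tends to the identity, and the coefficient of $-\delta$ tends to $\int\mu(t)L_t(Y(t))\,dt$. The function $L_t(Y)$ is bounded and continuous on $\mathbb R\times\mathcal Y$, so step functions bring this integral arbitrarily close to $\int\mu\max_YL_t(Y)\,dt$. Letting $\delta\to0$ first and then $s\to0$ proves the upper bound.

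For the lower bound I use an argument from [11]. For positive definite matrices $X_1,X_2,X_3$, Sutter, Berta and Tomamichel [12] proved that

$$\ln\operatorname{Tr}e^{\ln X_1-\ln X_2+\ln X_3}\le\int\mu(t)\ln\operatorname{Tr}\big[X_1X_2^{-(1+it)/2}X_3X_2^{-(1-it)/2}\big]dt.$$

When $X_1$ is a state, the Peierls–Bogoliubov inequality bounds the left side from below by $\operatorname{Tr}X_1(\ln X_3-\ln X_2)$. The resulting inequality extends to singular $X_1$ by continuity.

Take $X_1=\tau^{\otimes N}$ and $X_2=\rho^{\otimes N}$, and let $X_3=\sigma_N$ be a Bayes mixture for $\rho+\delta\mathcal Y$. Since $L_t(\rho)=1$, we obtain

$$ND(\tau\|\rho)-D(\tau^{\otimes N}\|\sigma_N)\le N\int\mu(t)\ln\Big(1+\delta\max_{Y\in\mathcal Y}L_t(Y)\Big)dt.$$

Now use $\ln(1+x)\le x$ and Theorem 5.2(a). $\Box$

When $\mathcal Y$ is a single point, Theorem 5.3 is a formula for the derivative of the relative entropy. The nearest member of the family therefore gains $\delta\max_Y\int\mu L_t(Y)\,dt$ to first order. The Bayes mixture gains $\delta\int\mu\max_YL_t(Y)\,dt$, as though it could choose a different member for each $t$.

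## 6 Meanings and Consequences of The Results

### 6.1 Relationship to Stein's Lemma

Theorem 5.2(b) identifies $R(\tau\|M)$ as the Stein exponent at every fixed error level. The formula also covers a composite null hypothesis, and an alternative that varies from copy to copy. Reductions of this kind appear in [2, 13], and I include the short argument.

**Corollary 6.1.** *Let $M$ be a compact set of full-rank states on $\mathbb C^k$, let $\mathcal T$ be any nonempty set of states, and let $0<\epsilon<1$. Among tests that accept every $\tau^{\otimes N}$ with $\tau\in\mathcal T$ with probability at least $1-\epsilon$, the optimal exponent of $\beta(T)$ is*

$$\inf_{\tau\in\mathcal T}\ \min_{\sigma\in M^\sharp}D(\tau\|\sigma).$$

*If the alternative consists of all products $\rho_1\otimes\dots\otimes\rho_N$ with $\rho_i\in M$, the same formula holds with $M$ replaced by its convex hull.*

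**Proof:** The upper bound follows from Theorem 5.2(b), applied to each $\tau$.

For the lower bound, choose an $N^{-2}$-net $\{\tau_j\}$ of $\mathcal T$ in trace norm, with at most $N^C$ points. Let $T_j$ be the test of Theorem 5.2(b) for $\tau_j$. Let $T$ project onto the eigenspaces of $\sum_jT_j$ with eigenvalue at least $1/N$. Since $T\le N\sum_jT_j$, the error $\beta(T)$ has the required exponent.

Put $P=\mathbb 1-T$ and $\Psi_j=(\tau_j^{1/2})^{\otimes N}$. Then $\|PT_jP\|\le1/N$, and so

$$\|P\Psi_j\|_2\le\|PT_j\Psi_j\|_2+\|(\mathbb 1-T_j)\Psi_j\|_2\le(1+\sqrt3)/\sqrt N.$$

Each $\tau^{\otimes N}$ is within $1/N$ of some $\tau_j^{\otimes N}$ in trace norm. Hence $T$ accepts all of them with probability $1-O(1/N)$.

For the last statement, a test against all products is also a test against all tensor powers of points of the convex hull. Conversely, take a test against those tensor powers and average it over permutations. Fix an $a\eta$-net of $M$ with $n$ points. Replacing each factor of a product by a nearby net point costs a factor of at most $e^{N\eta}$. Let $\bar\rho$ be the average of the new factors. Their rearrangements carry total weight at least $(N+1)^{-n}$ in the expansion of $\bar\rho^{\otimes N}$. The error on the product is therefore at most $e^{N\eta}(N+1)^n\operatorname{Tr}T\bar\rho^{\otimes N}$. Let $N\to\infty$ and then $\eta\to0$. $\Box$

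### 6.2 Relationship to Model Selection

In the classical theory of [1], the family that comes closest to the truth in relative entropy eventually wins. For compact full-rank quantum families compared by expected code length, Theorem 5.2 says that the family whose *hull* comes closest eventually wins.

The distinction already matters for a qubit. Take $p+q=1$ with $0<q<p$, take $0<|y|\le1$, and put

$$\rho=\begin{pmatrix}p&0\\0&q\end{pmatrix},\qquad\rho_\pm=\begin{pmatrix}p&\pm\delta\\\pm\delta&q\end{pmatrix},\qquad\tau=\frac12\begin{pmatrix}1&-iy\\iy&1\end{pmatrix}.$$

Every real positive definite $\sigma$ satisfies

$$D(\tau\|\sigma)=\operatorname{Tr}\tau\ln\tau-\tfrac12\ln\det\sigma.\tag{12}$$

So both $\rho_+$ and $\rho_-$ are farther from $\tau$ than $\rho$ is. Yet Theorem 5.3 gives

$$R(\tau\|\{\rho_+,\rho_-\})=D(\tau\|\rho)-\frac{\delta|y|}{\sqrt{pq}}\int\mu(t)\Big|\sin\Big(\frac t2\ln\frac pq\Big)\Big|\,dt+o(\delta).\tag{13}$$

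For small $\delta>0$, the pair beats the one-point model $\{\rho\}$ by an amount proportional to $N$. It does so although it is the larger model and each of its members is less accurate.

Smooth families behave in the same way. Suppose that $M$ contains a differentiable curve passing through $\rho$ with tangent $Y$. Then $M$ contains states within $o(\delta)$ of $\rho\pm\delta Y$. By Theorem 5.2(b) and the comparison that begins Section 3.1, moving the members of a family by $o(\delta)$ changes $R$ by $o(\delta)$. Enlarging a family cannot increase $R$. Theorem 5.3 therefore gives

$$R(\tau\|M)<D(\tau\|\rho)\qquad\text{unless }L_t(Y)=0\text{ for every }t.$$

If $\rho$ is the nearest member of the family, stationarity guarantees only that the $\mu$-average of $L_t(Y)$ vanishes.

### 6.3 Relationship to Matrix Geometric Means

Consider a loop with $s=1$ that equals $\rho_1$ on a set $E'$ of measure $x$ and equals $\rho_0$ elsewhere. It has the factor $\rho_0^{1/2}(\rho_0^{-1/2}\rho_1\rho_0^{-1/2})^{h_{E'}/2}$. Its mean is therefore the weighted geometric mean

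$$\rho_0^{1/2}\big(\rho_0^{-1/2}\rho_1\rho_0^{-1/2}\big)^x\rho_0^{1/2}.$$

Mosonyi, Szilágyi and Weiner [3] used geometric means to show that the composite exponent can fall below the nearest-point value. The method was developed further in [14, 15]. The idea behind Lemma 3.2, that a monotone and multiplicative mean gives a converse, comes from these works.

In the example of Section 6.2, every weighted geometric mean of $\rho_+$ and $\rho_-$ is real and has determinant $pq-\delta^2$. By (12), none of them improves on the nearest-point value, whereas (13) does. The geometric mean bound is therefore not tight, and the arcs labelled by the identity cannot be omitted from Definition 1.

### 6.4 Relationship to Other Work

When the model is the whole state space, so that it contains the truth, the redundancy was found to constant order by Krattenthaler and Slater for qubits [16] and by Hayashi in general [4]. See also [17]. These are quantum counterparts of the formula of Clarke and Barron [18], and their term of order $N$ vanishes.

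For a truth outside the model, the exponents in [2] and in the generalized Stein lemma [19, 20] are limits over many copies. Beigi, Rubboli and Tomamichel [11] found, for convex alternatives, a single-copy criterion for such a limit to equal the nearest-point value. Their criterion involves the functionals $L_t$, and the last observation of Section 6.2 is a local form of it. Theorem 5.2 gives the value whether or not the criterion holds, and it does not need convexity. When $M$ is a single state, Theorem 5.1 reduces to the strong converse exponent of Mosonyi and Ogawa [21].

Several of the techniques are borrowed.

- The matrix $\Gamma(W)$ describes complex interpolation of a family of Hilbert norms in the sense of [22].
- The auxiliary function in Lemma 4.1 is the usual Riesz–Thorin device, which Beigi [6] applied to Rényi divergences.
- Comparing norms on spaces of polynomials through plurisubharmonic envelopes is familiar in Kähler geometry, for example in the work of Berndtsson [23] and Finski [24].
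- Lemma 4.4 is a blowing-up argument in the spirit of Osborne and Winter [25]. It uses a Chebyshev filter of the kind applied to ground states in [26].

## 7 Conclusion

For a compact family of full-rank density matrices, the accuracy term of the razor is the relative entropy from the truth to a hull of the family. The same number is the rate at which the family can be refuted. The hull is generated by the prediction error matrices of loops, and it gives the exact answer because analytic discs are the only obstruction to the polynomials from which tests are made.

Three questions remain. The proof uses the lower bound on the eigenvalues of the model, so families containing singular states are not covered. I have not bounded the number of arcs that a nearly optimal loop needs. Finally, (11) does not resolve the term of order $\ln N$. The coefficient of that term would be the effective number of parameters of a misspecified quantum model.
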